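\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath, amssymb, dsfont}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\one}{\mathds{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}

\title{\LARGE \bf An approximation scheme for separable controlled invariant sets, relative to contractive linear designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

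\begin{document}
\maketitle

\begin{abstract}
Separable controlled invariant sets let the controllers of coupled subsystems be designed one at a time. The usual convex conditions for computing them are only sufficient. We give an algorithm with a converse guarantee, for linear subsystems with polyhedral constraints and box-bounded disturbances. Suppose that local linear controllers of any order keep a product of symmetric convex bodies of any shape invariant, within the constraints, when the disturbances are enlarged by a factor $1+\delta$. Suppose also that the undisturbed set dynamics halve these bodies in $\tau$ steps, and that a lower bound on their inradius is given. Then the algorithm finds separable invariant zonotopes for the nominal disturbances. For fixed $\tau$ and network degree $\Delta$, it runs in time polynomial in the input length and $1/\delta$, whatever the number and dimension of the subsystems. Under randomized Gap-ETH, the exponent $O(\tau\log\Delta)$ is optimal among algorithms that return certificates of the same kind. In an example, the algorithm outperforms all static linear feedback by an unbounded factor.
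\end{abstract}

\section{Introduction}
\label{sec:intro}

Formal synthesis of a controller for a large network is rarely affordable unless the task can be split along the subsystems. Splitting is difficult when the subsystems are dynamically coupled, because each of them then disturbs its neighbors.

A separable controlled invariant set resolves this difficulty. It assigns to every subsystem a set in which that subsystem can remain, using only its own state, provided that the others remain in theirs. Nilsson and Ozay \cite{NO}, extending \cite{TJ}, gave linear matrix inequalities (LMIs) that are sufficient for the existence of such sets. Their theorem is conservative in three ways. The facet normals are prescribed up to a linear map, the feedback is static and linear, and the resulting non-convex problem is replaced by a convex restriction of unknown quality.

Other compositional methods also restrict the shapes of the sets. Fixed shapes are rescaled in \cite{RKF}, and parameterized constraint sets are optimized in \cite{MBZ}. Lin and Bitar \cite{LB} optimize the location, scale and orientation of a contract set through a conservative semidefinite program. The work closest to ours is that of Ghasemi, Sadraddini and Belta \cite{GSB}, who compute invariant zonotopes for very large networks by linear programming. Their contracts have generator directions chosen by the user, and their conditions are again sufficient only. Houska, M\"uller and Villanueva \cite{HMV} recently constructed convexly parameterized polytopes that approximate every convex body. This removes the restriction on shape, but such templates grow exponentially with the dimension. Indeed, even verifying controlled invariance of a polytope given by inequalities is coNP-complete \cite{VH}.

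Our main contribution is an algorithm that competes with all symmetric convex shapes and all local linear controllers at once, and whose cost is polynomial in the subsystem dimensions. It loses only a factor $1+\delta$ in the tolerated disturbance. The comparison is with designs of a prescribed half-life $\tau$ and inradius $\rho$, and the degree of the polynomial is $O(\tau\log\Delta)$, where $\Delta$ is the degree of the network (Theorem \ref{thm:main}). We know of no earlier guarantee of this type in unbounded subsystem dimension. We also show that (i) with suitable parameters the algorithm succeeds whenever a strictly invariant static design exists, as is certified by the LMIs of \cite{NO}, (ii) under the same hypothesis as in the theorem, there are invariant zonotopes whose number of generators is nearly linear in the local dimension and independent of the network, and (iii) under randomized Gap-ETH, the exponent is optimal for the problem that the algorithm solves. The comparison with arbitrary nonlinear controllers is weaker: it needs a contraction factor below $1/\sqrt\Delta$ and loses more in the disturbance level.

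Several ingredients are known. Invariant sets built from optimized disturbance responses go back to \cite{RKMK}. Minkowski sums over matrix products appear in the theory of the $p$-radius \cite{Pro}, and absorbing a dimension-dependent loss by taking powers is familiar from the joint spectral radius \cite{BN}. We also use value iteration with multiplicative slack \cite{LR}, barycentric spanners \cite{AK} and multiplicative weights \cite{PST}. The new step is to find the unknown shapes by a coarsely rounded value iteration on trees of logarithmic depth, and to close these trees into an exact finite certificate.

Section \ref{sec:prelim} collects notation and three lemmas, and Section \ref{sec:problem} states the problem. The results are in Section \ref{sec:main}, followed by an example in Section \ref{sec:example} and conclusions in Section \ref{sec:concl}. The longer proofs are in the Appendix.

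\section{Preliminaries}
\label{sec:prelim}

We write $e_l$ for a standard basis vector, $\one$ for the all-ones vector, and $\oplus$ for the Minkowski sum. Absolute values and inequalities of matrices are entrywise. A set is \emph{symmetric} if it equals its negative. The unit ball of $\|\cdot\|_\infty$ is $\cB$, and $\cZ(G)=G\cB$ is the zonotope generated by the columns of $G$. Thus the maximum of $f^Tx$ over $\cZ(G)$ is $\|G^Tf\|_1$. Operations and comparisons on tuples of sets or functions are componentwise. Running times count bit operations.

The first lemma is due to Talagrand \cite{Tal}; see \cite[Thm.~1.1]{CP} for a randomized algorithm.

\begin{lemma}
\label{lem:sparse}
For every matrix $G$ with $n$ rows and every $\theta\in(0,1]$, there is a matrix $G'$ with $O(\theta^{-2}n\log(n+1))$ columns such that $(1+\theta)^{-1}\cZ(G)\subset\cZ(G')\subset\cZ(G)$.
\end{lemma}

The other two are versions of results in \cite{AK} and \cite{PST}. We need control over the lengths of the numbers involved, so we prove them in the Appendix.

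\begin{lemma}
\label{lem:round}
Let $J$ be a norm on $\R^n$ whose epigraph is given as a projection of a rational polyhedron. Let positive rationals $\underline b,\overline b$ with $\underline b\|x\|_\infty\le J(x)\le\overline b\|x\|_\infty$ be given. In polynomial time one can compute a non-singular $\Theta$ such that
\begin{equation}
\label{eq:round}
2J(x)\le\|\Theta^{-1}x\|_1\le 8nJ(x)\quad\text{for all }x.
\end{equation}
The entries of $\Theta$ are integer multiples of $1/(8\overline b)$ of magnitude at most $1/(2\underline b)$.
\end{lemma}

\begin{lemma}
\label{lem:mw}
Let $\cN\ge2$ and let $\eta\in(0,1/16]$ be rational. Suppose that an oracle maps each rational probability vector $y\in\R^{\cN}$ with $y\ge(\eta/\cN)\one$ to a rational $q\ge0$ with $y^Tq\le1-4\eta$. Then one can choose $T=O(\cN\eta^{-3}\log\cN)$ successive queries whose answers have average at most $\one$. The queries are computable in polynomial time, and their lengths are polynomial in $T$ and the length of $\eta$.
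\end{lemma}

\section{Problem formulation}
\label{sec:problem}

For $i=1,\dots,d$, subsystem $i$ has state $x_i\in\R^{n_i}$, input $u_i\in\R^{m_i}$, disturbance $v_i\in\R^{p_i}$, and successor state
\begin{equation}
\label{eq:sys}
x_i^+=A_{ii}x_i+\sum_{j\ne i}A_{ij}x_j+B_iu_i+W_iv_i .
\end{equation}
The constraint sets $\cS_i$ for $x_i$ and $\cU_i$ for $u_i$ are polyhedra with the origin in their interiors, and $\cS_i$ is bounded. We list their inequalities together as
\[
\cS_i\times\cU_i=\{z: c_r^Tz\le1,\ r\in\cR_i\},
\]
so that each row involves only the state or only the input. The index sets $\cR_i$ are disjoint and have $\cN$ elements in total. All data are rational.

\begin{problem}
\label{prob:main}
Given a \emph{level} $\gamma>0$, find nonempty sets $\cX_i\subset\cS_i$ with the following property. For every $x_i\in\cX_i$ there is $u_i\in\cU_i$ such that $x_i^+\in\cX_i$ for all $x_j\in\cX_j$, $j\neq i$, and all $v_i\in\gamma\cB$.
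\end{problem}

The problem in \cite{NO} is the case $\gamma=1$, with $W_i=E_i(H_d^i)^{-1}$ in the notation of that paper.

Write $j\to i$ if $i=j$ or $A_{ij}\ne0$. The \emph{degree} $\Delta$ is the largest in-degree or out-degree of this graph, loops included. For example, a chain or a ring has $\Delta\le3$. We put $\bar n=\max_in_i$ and $\bar p=\max\{1,\max_ip_i\}$.

\section{Main results}
\label{sec:main}

\subsection{Computation of near-optimal separable sets}

We first describe the designs with which the algorithm competes. They are linear in a local variable $\zeta_i$ of arbitrary finite dimension.

\begin{definition}
\label{def:lin}
A \emph{linear solution} at level $\gamma$ consists of nonempty symmetric compact convex sets $\cP_i$ and matrices $G_i,F_i,\Gamma_{ij},\Omega_i$ such that, for all $i$,
\begin{gather}
\begin{gathered}
A_{ii}G_i+B_iF_i=G_i\Gamma_{ii},\qquad W_i=G_i\Omega_i,\\
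A_{ij}G_j=G_i\Gamma_{ij}\quad(j\ne i),
\end{gathered}\label{eq:lift}\\
\cL(\cP)_i\oplus\gamma\cZ(\Omega_i)\subset\cP_i,\label{eq:inv}\\
G_i\cP_i\subset\cS_i,\qquad F_i\cP_i\subset\cU_i,\label{eq:con}
\end{gather}
where $\cL(\cP)_i=\bigoplus_j\Gamma_{ij}\cP_j$. It is \emph{static} if every $G_i=I$, and \emph{zonotopic} if every $\cP_i$ is a box. It is \emph{$(\tau,\rho)$-regular} if
\begin{equation}
\label{eq:reg}
\cL^\tau(\cP)\subset\tfrac12\cP\quad\text{and}\quad\rho\cB\subset G_i\cP_i\ \text{ for all }i.
\end{equation}
\end{definition}

The sets $\cX_i=G_i\cP_i$ of a linear solution solve Problem \ref{prob:main}. Given $x_i\in\cX_i$, choose any $\zeta_i\in\cP_i$ with $G_i\zeta_i=x_i$ and apply $u_i=F_i\zeta_i$. Each other state is $G_j\zeta_j$ for some $\zeta_j\in\cP_j$, so
\begin{equation}
\label{eq:sound}
x_i^+=G_i\Big(\sum_j\Gamma_{ij}\zeta_j+\Omega_iv_i\Big)\in\cX_i .
\end{equation}
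This controller is memoryless and in general nonlinear in $x_i$, as in \cite{Sha}.

Static solutions are the products of symmetric compact convex sets that are invariant and admissible under a feedback $u_i=K_ix_i$. Dynamic local linear controllers are covered by including the controller state in $\zeta_i$. For boxes $\cP_i=\{\zeta:|\zeta|\le\alpha_i\}$, conditions \eqref{eq:inv} and \eqref{eq:con} read
\begin{gather}
\sum_j|\Gamma_{ij}|\alpha_j+\gamma|\Omega_i|\one\le\alpha_i,\label{eq:boxinv}\\
q_r:=\left|c_r^T\left[\begin{smallmatrix}G_i\\F_i\end{smallmatrix}\right]\right|\alpha_i\le1\quad(r\in\cR_i).\label{eq:load}
\end{gather}
This is the containment encoding of \cite{ST} that is used in \cite{GSB}, and it can be checked in exact arithmetic. We call $q_r$ the \emph{load} of row $r$. Note that the half-life $\tau$ refers to $\cL$, which treats the neighbors as independent disturbances at every step.

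\begin{theorem}
\label{thm:main}
There is a deterministic algorithm whose input consists of a network as in Section \ref{sec:problem}, an integer $\tau\ge1$, and rationals $\rho>0$ and $\delta\in(0,1]$, and which does one of the following.
\begin{enumerate}
\item It returns a zonotopic linear solution at level $1$, and hence a solution of Problem \ref{prob:main}. The sets $\cX_i$ contain $\varepsilon\cB$, where $\varepsilon=\delta\rho/(24\bar n\tau)$.
\item It reports, correctly, that no $(\tau,\rho)$-regular linear solution exists at level $1+\delta$.
\end{enumerate}
Its running time is bounded by a fixed polynomial in the input length $L$, $\tau$, $1/\delta$ and
\begin{equation}
\label{eq:time}
\left(512\,\bar n^2\tau/\delta\right)^{\tau\log_2\Delta}.
\end{equation}
\end{theorem}
\vspace{1mm}

The proof is in the Appendix; here we describe the algorithm. Let
\[
k=\tau\left\lceil\log_2(256\,\bar n^2\tau/\delta)\right\rceil,
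\]
so that $\Delta^k$ is at most \eqref{eq:time}. A walk $w=(i_0\to\dots\to i_t)$ has length $|w|=t$ and end $\iota(w)=i_t$, and $wi$ is its extension by $i$. A \emph{tree} with root $x\in\R^{n_j}$ assigns vectors $x_w$ (for $|w|\le k$) and $u_w$ (for $|w|<k$) to the walks that start at $j$. We require $x_{(j)}=x$ and, when $|w|<k$ and $\iota(w)=i$,
\begin{equation}
\label{eq:tree}
\begin{aligned}
x_{wi}&=A_{ii}x_w+B_iu_w,\\
x_{wi'}&=A_{i'i}x_w\qquad(i\to i',\ i'\ne i).
\end{aligned}
\end{equation}
Walks of length $k$ are \emph{leaves}, and shorter walks are \emph{nodes}.

A probability vector $y\in\R^{\cN}$ defines the running costs
\[
\ell_i(x,u)=\sum_{r\in\cR_i}y_r\left|c_r^T\left[\begin{smallmatrix}x\\u\end{smallmatrix}\right]\right|.
\]
For terminal costs $V_i(x)=\|H_ix\|_1$ with square matrices $H_i$, define
\begin{multline}
\label{eq:bellman}
(\cT V)_j(x)=\min\Big\{\sum_{|w|<k}\ell_{\iota(w)}(x_w,u_w)\\
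+\sum_{|w|=k}V_{\iota(w)}(x_w)\Big\},
\end{multline}
where the minimum is over trees with root $x$. This is a feasible and bounded linear program on at most $(k+1)\Delta^k$ walks, and its value is a seminorm in $x$. The algorithm has three parts.
\begin{enumerate}
\item[(a)] Start from $V^{-1}=0$. For $s=0,\dots,S$, with $S$ as in \eqref{eq:S}, apply Lemma \ref{lem:round} to each $(\cT V^{s-1})_i$. This gives $\Theta_i^s$ and $V_i^s(x)=\|(\Theta_i^s)^{-1}x\|_1$.
\item[(b)] Compute optimal trees rooted at the columns of $\Theta_i^1,\dots,\Theta_i^S$ and of $[W_i,\varepsilon I]$. Use their nodes as generators, and solve one linear system for weights that satisfy \eqref{eq:boxinv}.
\item[(c)] Repeat (a) and (b) for the vectors $y$ chosen by Lemma \ref{lem:mw}, and return the Minkowski average of the results.
\end{enumerate}

\begin{corollary}
\label{cor:static}
Let $\cX_i\supset\rho\cB$ be symmetric compact convex sets with $\cX_i\subset\cS_i$ and $K_i\cX_i\subset\cU_i$. Suppose that, under $u_i=K_ix_i$, all successors of $\Pi_i\cX_i$ at level $1$ lie in $\lambda\,\Pi_i\cX_i$, for a rational $\lambda\in(0,1)$. Then the algorithm returns a solution when run with $\rho$, $\delta=1-\lambda$ and $\tau=\lceil1/(1-\lambda)\rceil$.
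\end{corollary}
\begin{proof}
The hypothesis says that $\cL(\cX)_i\oplus\cZ(W_i)\subset\lambda\cX_i$. Dividing by $\lambda$ shows that the design is a static solution at level $1/\lambda\ge1+\delta$. It is $(\tau,\rho)$-regular because $\lambda^\tau\le e^{-1}$.
\end{proof}

\begin{remark}
The LMIs in \cite[Thm.~1]{NO} are strict. They certify a bounded symmetric polytope that is mapped into its own interior, so Corollary \ref{cor:static} applies for some $\lambda$ and $\rho$. The corollary covers all facet templates simultaneously, and it also covers the strictly invariant designs that the LMIs miss.
\end{remark}

\begin{remark}
The algorithm can be run with $\gamma W_i$ in place of $W_i$. It then either achieves level $\gamma$ or rules out $(\tau,\rho)$-regular linear solutions at level $(1+\delta)\gamma$, which allows bisection on $\gamma$. The depth $k$ does not depend on $d$ or $\rho$, and $\rho$ affects the running time only through its length.
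\end{remark}

\subsection{Using the sets for local control}

By \eqref{eq:sound}, a safe input is found from one local linear program. Since the sets solve Problem \ref{prob:main}, they also support the modular synthesis of local tasks proposed in \cite{NO}. The zonotopes returned by the algorithm can have many generators, but few are needed.

\begin{proposition}
\label{prop:few}
Suppose that a $(\tau,\rho)$-regular linear solution exists at level $1+\delta$, with $\tau,\rho,\delta$ as in Theorem \ref{thm:main}. Then Problem \ref{prob:main} is solved at level $1$ by full-dimensional zonotopes $\cX_i$ with
\[
O\!\left(\tau^2\delta^{-2}(n_i+m_i)\log(n_i+m_i+1)\right)
\]
generators. The implied constant is absolute.
\end{proposition}

These sets are obtained by running the algorithm on a slightly inflated network and applying Lemma \ref{lem:sparse} to each subsystem. They need not retain a certificate of the form \eqref{eq:boxinv}. Other sparsifiers, such as that of \cite{RR}, can be used in the last step.

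\subsection{Discussion of complexity and conservativeness}

Two limitations remain: the exponent in \eqref{eq:time}, and the comparison with linear solutions only. We first show that the exponent is inherent.

Randomized Gap-ETH \cite[Conj.~2.5]{Gap} asserts the following for some $c_0,\epsilon_0>0$. Given a 3-CNF formula with $N$ variables and $O(N)$ clauses, no algorithm running in time $O(2^{c_0N})$ distinguishes, with probability at least $2/3$, satisfiable formulas from those in which every assignment satisfies less than a fraction $1-\epsilon_0$ of the clauses.

\begin{theorem}
\label{thm:lower}
Consider the problem of distinguishing networks that have a $(\tau,\rho)$-regular zonotopic linear solution at level $2$ from networks that have no linear solution at level $1$. Here $\rho$ is part of the input.
\begin{enumerate}
\item Under randomized Gap-ETH there is $c>0$ with the following property. For all fixed $\tau\ge1$ and $\Delta\ge3$ with $c\tau\log_2\Delta\ge1$, no algorithm solves the problem in time $O(L^{c\tau\log_2\Delta})$ on networks of degree at most $\Delta$.
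\item If $\tau$ is part of the input and is written in unary, the problem is NP-hard for $\Delta=3$.
\end{enumerate}
\end{theorem}

For fixed $\tau$ and $\Delta\ge3$, Theorem \ref{thm:main} with $\delta=1$ solves this problem in time $L^{O(\tau\log\Delta)}$. The two exponents therefore agree up to a constant factor.

As for the second limitation, we do not obtain a factor $1+\delta$ against arbitrary nonlinear controllers. The following weaker comparison holds. Its condition on the contraction factor does not involve the dimensions.

\begin{proposition}
\label{prop:nonlin}
Let the $\cU_i$ be symmetric, and let symmetric compact convex sets $\cX_i\supset\rho\cB$ solve Problem \ref{prob:main} at level $\gamma$. Suppose that for every $x_i\in\cX_i$ some $u_i\in\cU_i$ gives $x_i^+\in\lambda\cX_i$ for $v_i=0$ and all $x_j\in\cX_j$, $j\ne i$. If $\lambda\ge0$ and $\sigma=1-\lambda\sqrt\Delta>0$, then there is a static linear solution at level $\sigma^2\gamma/(8\sqrt{\bar p})$ that is $\big(\lceil2/\sigma\rceil,\sigma\rho/(4\sqrt{\bar n})\big)$-regular.
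\end{proposition}

A negative report from the algorithm thus also excludes nonlinear solutions that have these larger margins.

\section{Example}
\label{sec:example}

We show that the algorithm can outperform every static solution, and hence the LMIs of \cite{NO} for every template, by an unbounded factor. That static linear feedback can be suboptimal is known from $\ell_1$ control \cite{DD}.

Let $n$ be a power of $4$, and let $O$ be an orthogonal $n\times n$ matrix with entries $\pm1/\sqrt n$. There are three subsystems, with states $x_1$, $x_2$ and $(\xi,\psi)$. The third has input $(u',u'')$, and all of these components lie in $\R^n$:
\[
\begin{aligned}
x_1^+&=v_1, & \xi^+&=x_1+Ox_2,\\
x_2^+&=v_2, & \psi^+&=\xi-u'-Ou''.
\end{aligned}
\]
The constraints are $x_1,x_2,u',u''\in\cB$, $\|\xi\|_\infty\le1+\sqrt n$ and $\|\psi\|_\infty\le1/\sqrt n$.

Take $\cP_1=\cP_2=\cB$ and $G_1=G_2=I$. For the third subsystem, let $(\zeta',\zeta'',\zeta''')$ range over $\cB$ and set
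\[
\xi=\zeta'+O\zeta'',\quad\psi=\zeta'''/\sqrt n,\quad u'=\zeta',\quad u''=\zeta''.
\]
With the lifted update $(\zeta',\zeta'',\zeta''')^+=(x_1,x_2,0)$, this is a linear solution at level $1$ with $\cL^2(\cP)=\{0\}$. It is $(2,1/\sqrt n)$-regular and $\Delta=3$. Theorem \ref{thm:main} therefore achieves level $1/(1+\delta)$ in time polynomial in $n$ and $1/\delta$.

Now consider a static solution at level $\gamma$, with $u'=K'\xi$ and $u''=K''\xi$ when $\psi=0$. Its third set contains $(\xi,0)$ for all $\xi\in\gamma\cB\oplus\gamma O\cB$. In the induced $\infty$-norm, the constraints force
\[
\|K'O\|\le\tfrac1\gamma,\quad\|K''\|\le\tfrac1\gamma,\quad\|I-K'-OK''\|\le\tfrac1{\gamma\sqrt n}.
\]
Each of the matrices $(K'O)O^T$, $OK''$ and $I-K'-OK''$ then has trace at most $\sqrt n/\gamma$. Their sum is $I$, so $\gamma\le3/\sqrt n$.

\section{Conclusions}
\label{sec:concl}

For fixed half-life and network degree, and a given inradius, separable invariant sets can be computed in polynomial time with an arbitrarily small loss against the best linear solution. Neither the shapes nor the controllers have to be guessed, and the result comes with an exact certificate.

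The contribution is a complexity guarantee. The trees are large, and we have not implemented the algorithm. Growing them adaptively is a natural next step. We also leave open the treatment of asymmetric sets, and whether the factor $\sqrt\Delta$ in Proposition \ref{prop:nonlin} can be improved by an efficient method.

\appendix

\subsection{Proof of Lemma \ref{lem:round}}

Let $\mathcal K=\{x:J(x)\le1/2\}$ and $\beta=1/(8\overline b)$, so that $4\beta\cB\subset\mathcal K\subset(2\underline b)^{-1}\cB$. We maintain a non-singular $\Theta$ with columns in $\mathcal K\cap\beta\mathbb Z^n$, starting from $\beta I$.

For each $l$, maximize $f_l(x)=e_l^T\Theta^{-1}x$ over $\mathcal K$ by linear programming. Suppose that some maximum $M$ exceeds $4$ and is attained at $x$. Round $\frac34x$ to a nearest point $g\in\beta\mathbb Z^n$. Since $g-\frac34x\in\frac14\mathcal K$, we have $g\in\mathcal K$ and $f_l(g)\ge M/2>2$. Replace column $l$ by $g$, which multiplies $\det\Theta$ by $f_l(g)$.

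As $|\det\Theta|\le n!\,(2\underline b)^{-n}$, there are at most $n\log_2(4n\overline b/\underline b)$ replacements. At termination $|f_l(x)|\le8J(x)$ for all $l$ and $x$, which gives the upper bound in \eqref{eq:round}. The lower bound follows from the triangle inequality, because the columns lie in $\mathcal K$.

\subsection{Proof of Lemma \ref{lem:mw}}

Let $\omega=\lceil\cN/\eta^2\rceil$, and keep a weight vector $z$, initially $\one$. In each round put $\pi=z/(\one^Tz)$ and query $y=(1-\eta)\pi+(\eta/\cN)\one$. Given the answer $q$, multiply $z_r$ by $1+g_r$, where $g_r=\eta\lceil q_r/\eta\rceil/\omega$.

Since $q_r\le\cN/\eta$, the integer $\lceil q_r/\eta\rceil$ is at most $\omega$. This gives $0\le g_r\le\eta$ and the claim about lengths. Also $\pi^Tq\le(1-4\eta)/(1-\eta)\le1-3\eta$, so $\pi^Tg\le(1-2\eta)/\omega$. Each round multiplies $\one^Tz$ by $1+\pi^Tg$, while $\ln(1+g_r)\ge(1-\eta)q_r/\omega$. After $T$ rounds with average answer $\bar q$, we therefore have
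\[
(1-\eta)\frac{T\bar q_r}{\omega}\le\ln z_r\le\ln\cN+(1-2\eta)\frac T\omega .
\]
Hence $\bar q\le\one$ once $T\ge\omega\eta^{-1}\ln\cN$.

\subsection{Proof of Theorem \ref{thm:main}}

Assume first that a $(\tau,\rho)$-regular linear solution exists at level $1+\delta$. We mark its data with a star; they are used only in the analysis. Put $\eta=\delta/16$ and fix a probability vector $y\ge(\eta/\cN)\one$. Define
\[
\Phi(V)=\sum_i\max_{x\in\cX_i^*}V_i(x),\qquad\mu=2^{-k/\tau}\le\frac{\delta}{256\,\bar n^2\tau}.
\]

\paragraph{Comparison with the unknown solution}
We claim that all terminal costs $V_i(x)=\|H_ix\|_1$ with square $H_i$ satisfy
\begin{align}
\Phi(\cT V)&\le2\tau+\bar n\mu\,\Phi(V),\label{eq:cmp1}\\
(1+\delta)\sum_{j,l}(\cT V)_j(W_je_l)&\le1+\bar n\mu\,\Phi(V).\label{eq:cmp2}
\end{align}

For each $j$, consider finitely many vectors $\zeta$ that generate a zonotope $\cD_j\subset\cP_j^*$. Propagate each of them along the walks from $j$ by $\zeta_{(j)}=\zeta$ and $\zeta_{wi}=\Gamma^*_{i\,\iota(w)}\zeta_w$. By \eqref{eq:lift}, the vectors $x_w=G^*_{\iota(w)}\zeta_w$ and $u_w=F^*_{\iota(w)}\zeta_w$ form a tree with root $G_j^*\zeta$. Taken over all these trees, the vectors $\zeta_w$ with $|w|=t$ and $\iota(w)=i$ are a subfamily of the generators of $\cL^t(\cD)_i$, where $\cL$ is formed with $\Gamma^*$.

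Suppose that $\bigoplus_{t<k}\cL^t(\cD)\subset C\cP^*$ for a scalar $C$. For $r\in\cR_i$, \eqref{eq:con} shows that the sum of $\left|c_r^T\left[\begin{smallmatrix}x_w\\u_w\end{smallmatrix}\right]\right|$ over all nodes ending at $i$ is at most $C$. Since $\one^Ty=1$, the total running cost is at most $C$.

Next, $\cL^k(\cD)\subset\mu\cP^*$ by \eqref{eq:reg}. The leaves ending at $i$ therefore generate a zonotope inside $\mu\cX_i^*$, and summing over them gives
\[
\sum_w\|H_ix_w\|_1\le\mu\sum_{l=1}^{n_i}\max_{x\in\cX_i^*}e_l^TH_ix\le\bar n\mu\max_{\cX_i^*}V_i .
\]
So the total cost of the trees is at most $C+\bar n\mu\Phi(V)$.

For \eqref{eq:cmp1}, take one $\zeta\in\cP_j^*$ for each $j$, such that $G_j^*\zeta$ maximizes $(\cT V)_j$ on $\cX_j^*$. By \eqref{eq:inv} and \eqref{eq:reg}, $\cL^t(\cP^*)\subset2^{-\lfloor t/\tau\rfloor}\cP^*$, so $C=2\tau$ is valid. For \eqref{eq:cmp2}, take the columns of $(1+\delta)\Omega_j^*$. Then $\cD\oplus\cL(\cP^*)\subset\cP^*$, and induction on the number of summands shows that $C=1$ is valid.

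\paragraph{Bounds on the iterates}
Compute a rational $R$ with $\cS_i\subset R\cB$ for all $i$ by linear programming, and put
\begin{equation}
\label{eq:S}
\begin{gathered}
\underline b=\frac{\eta}{\cN R},\qquad\overline b=\frac{3\tau}{\rho},\\
\kappa=4\bar n\overline b/\underline b,\qquad S=\lceil\log_2(2\kappa)\rceil .
\end{gathered}
\end{equation}
The state rows alone give $\ell_i(x,u)\ge\underline b\|x\|_\infty$. Hence $J^s=\cT V^{s-1}$ satisfies $J_i^s(x)\ge\underline b\|x\|_\infty$.

We show by induction that
\begin{equation}
\label{eq:phi}
\Phi(V^s)\le24\,\bar n\tau .
\end{equation}
This is clear for $s=-1$. If it holds for $s-1$, then \eqref{eq:cmp1} gives $\Phi(J^s)\le3\tau$. As $\rho\cB\subset\cX_i^*$, it follows that $J_i^s(x)\le\overline b\|x\|_\infty$. So Lemma \ref{lem:round} applies and yields
\begin{equation}
\label{eq:sandwich}
2J^s\le V^s\le8\bar nJ^s,
\end{equation}
which proves \eqref{eq:phi}. The same bounds give $V^S\le\kappa V^0$.

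Now let $J=\cT(2V^S)$ and $\tilde W_j=[W_j,\varepsilon I]$. By \eqref{eq:phi}, $\bar n\mu\Phi(2V^S)\le\delta/4$. Thus \eqref{eq:cmp2} gives
\[
\sum_{j,l}J_j(W_je_l)\le\frac{1+\delta/4}{1+\delta}\le1-\frac{3\delta}8 .
\]
Also \eqref{eq:cmp1} gives $\Phi(J)\le3\tau$, so $\sum_{j,l}J_j(\varepsilon e_l)\le3\tau\bar n\varepsilon/\rho=\delta/8$. Together,
\begin{equation}
\label{eq:top}
\sum_{j,l}J_j(\tilde W_je_l)\le1-\delta/4=1-4\eta .
\end{equation}

\paragraph{Closing the trees}
The \emph{top trees} are optimal trees for $J$, one for each column of each $\tilde W_j$. For $1\le s\le S$, \emph{layer $s$} consists of optimal trees for $J^s$, one for each column of each $\Theta_j^s$. The value of $V_j^s$ at such a column is $1$. By \eqref{eq:sandwich}, each tree in a layer therefore has cost at most $1/2$.

The successor of layer $s\ge2$ is layer $s-1$. The successor of layer $1$, and of the top trees, is layer $S$. In each layer, the roots at subsystem $i$ form a basis of $\R^{n_i}$. We expand every leaf vector in the roots of the successor layer at the subsystem where the leaf ends.

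The columns of $G_i$ and $F_i$ are the vectors $x_w$ and $u_w$ at all nodes of all trees with $\iota(w)=i$. The column of $\Gamma_{i'i}$ that belongs to such a node is zero unless $i\to i'$. If $i\to i'$ and $wi'$ is a node, it is the unit vector of that node. If $wi'$ is a leaf, it holds the expansion coefficients of $x_{wi'}$. The columns of $\tilde\Omega_i$ are the unit vectors of the top roots at $i$. By \eqref{eq:tree}, the identities \eqref{eq:lift} hold with $\tilde W_i,\tilde\Omega_i$ in place of $W_i,\Omega_i$.

We give each tree a weight and use it as the entry of $\alpha_i$ for all nodes of that tree. Top trees get weight $1$. Then \eqref{eq:boxinv}, with $\gamma=1$, holds with equality in the rows of the top roots and of all nodes that are not roots. The remaining rows hold with equality if the weights $a$ of the layer trees satisfy
\begin{equation}
\label{eq:weights}
a=\Lambda a+\nu .
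\end{equation}
Here $\Lambda_{ef}$ is the sum, over the leaves of layer tree $f$, of the absolute coefficient of the root of tree $e$. The entry $\nu_e$ is the same sum over the leaves of all top trees.

A column sum of $\Lambda$ in layer $s\ge2$ is the sum of $V^{s-1}$ over the leaves of one tree, so it is at most $1/2$. In layer $1$ it is the corresponding sum of $V^S\le\kappa V^0$, so it is at most $\kappa/2$. Since $\Lambda$ permutes the layers cyclically, the column sums of $\Lambda^S$ are at most $\kappa2^{-S}\le1/2$. Hence \eqref{eq:weights} has the unique solution $a=\sum_{t\ge0}\Lambda^t\nu\ge0$. As $\nu$ is supported on layer $S$, we have $\|\Lambda^{t'S+t}\nu\|_1\le2^{-t'-t}\|\nu\|_1$ for $t'\ge0$ and $0\le t<S$. Thus $\|a\|_1\le4\|\nu\|_1$.

For the loads $q$ defined in \eqref{eq:load}, $y^Tq$ is the weighted sum of the running costs of all trees. The layers contribute at most $\|a\|_1/2\le2\|\nu\|_1$. But $2\|\nu\|_1$ is exactly the total terminal cost $2V^S$ of the top trees. So $y^Tq$ is at most the total cost of the top trees, and \eqref{eq:top} gives $y^Tq\le1-4\eta$.

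\paragraph{Averaging}
We have built an oracle for Lemma \ref{lem:mw}. Given its $T$ outputs, concatenate the matrices $G_i$ and the matrices $F_i$, and combine the $\Gamma_{ij}$ block diagonally. Stack the $\tilde\Omega_i$ and the $\alpha_i$, and divide both by $T$. This preserves \eqref{eq:lift} and \eqref{eq:boxinv}. The new loads are the averages of the old ones, so \eqref{eq:load} holds as well.

We obtain a zonotopic linear solution at level $1$ for the matrices $\tilde W_i$. Deleting the last $n_i$ columns of $\tilde\Omega_i$ gives one for $W_i$, and $\cX_i\supset\cZ(\tilde W_i)\supset\varepsilon\cB$.

\paragraph{Running time}
The numbers $S$, $T$ and $k$ are polynomial in $L$, $\tau$ and $1/\delta$. By Lemmas \ref{lem:round} and \ref{lem:mw}, the same is true of the lengths of all $\Theta_i^s$ and $y$, uniformly over the iterations. The algorithm thus solves polynomially many linear programs and linear systems, each of size polynomial in these quantities and $\Delta^k$. This gives the stated bound.

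On an arbitrary input, stop the computation if a step cannot be carried out or the time bound is exceeded. If it finishes, verify \eqref{eq:lift}, \eqref{eq:boxinv} and \eqref{eq:load} for $\tilde W_i$ before returning the result. A returned solution is then always valid. We have shown that neither a stop nor a failed verification can occur when a $(\tau,\rho)$-regular linear solution exists at level $1+\delta$. In those cases the negative report is therefore correct.

\subsection{Proof of Proposition \ref{prop:few}}

Let $\theta=\delta/(32\tau)$, so that $(1+\theta)^\tau\le1.04$. From the given solution form
\[
\mathcal Q=\theta\bigoplus_{s\ge1}(1+\theta)^{s-1}\cL^s(\cP),\qquad\cP'=\cP\oplus\mathcal Q .
\]
Since $\sum_{s\ge1}(1+\theta)^{s-1}2^{-\lfloor s/\tau\rfloor}\le3\tau$, the series converges and $\cP\subset\cP'\subset(1+\delta/8)\cP$. Additivity of $\cL$ gives $(1+\theta)\cL(\cP')=\cL(\cP)\oplus\mathcal Q$, and hence
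\[
(1+\theta)\cL(\cP')_i\oplus(1+\delta)\cZ(\Omega_i)\subset\cP_i' .
\]
Moreover, $(1+\theta)^{2\tau}\cL^{2\tau}(\cP')\subset1.04^2\cdot\frac9{32}\cP\subset\frac12\cP'$.

Multiply all $A_{ij}$, $B_i$, $W_i$, $\Gamma_{ij}$ and $\Omega_i$ by $1+\theta$. The sets $\cP'/(1+\delta/8)$ then form a $(2\tau,\rho/2)$-regular linear solution of the inflated network, at level
\[
\frac{1+\delta}{(1+\delta/8)(1+\theta)}\ge1+\frac\delta2 .
\]

Apply Theorem \ref{thm:main} to that network. Let $\cY_i\subset\cS_i\times\cU_i$ be the zonotope of pairs $(G_i\zeta_i,F_i\zeta_i)$ of the returned solution, and let $\hat\cX_i$ be its projection on the state. By \eqref{eq:sound}, if $(x_i,u_i)\in\cY_i$, $x_j\in\hat\cX_j$ and $v_i\in\cB$, then the successor in the original network lies in $(1+\theta)^{-1}\hat\cX_i$.

Lemma \ref{lem:sparse} gives zonotopes $\cY_i'$ with the stated number of generators and $(1+\theta)^{-1}\cY_i\subset\cY_i'\subset\cY_i$. Their projections $\cX_i$ satisfy $(1+\theta)^{-1}\hat\cX_i\subset\cX_i\subset\hat\cX_i$. They solve Problem \ref{prob:main} with any choice of $u_i$ such that $(x_i,u_i)\in\cY_i'$.

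\subsection{Proof of Theorem \ref{thm:lower}}

We encode assignments by matrix products, as in \cite{TB}, and amplify the gap by random conjunctions, as in \cite{BS}. Given a formula with $N$ variables, put
\[
b=\lfloor\log_2(\Delta-1)\rfloor,\quad T=\lceil N/b\rceil,\quad h=\lceil3T/\tau\rceil+5 .
\]
We may assume $T\ge2$. Split the variables into $T$ blocks of $b$ bits, adding dummy variables if needed. Fix an integer $g$ with $(1-\epsilon_0)^g\le1/2$.

\paragraph{The matrices}
Sample $N'=N2^h$ tuples of $gh$ clauses, all independently and uniformly. For an assignment $w$, let $\mathrm{val}(w)$ be the fraction of tuples all of whose clauses it satisfies. A satisfying assignment has value $1$. In the negative case, a fixed assignment satisfies at least $6N$ tuples with probability at most $\binom{N'}{6N}2^{-6Nh}\le(e/6)^{6N}\le2^{-6N}$. So, with probability at least $1-2^{-5N}$,
\begin{equation}
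\label{eq:no}
\max_w\mathrm{val}(w)\le6\cdot2^{-h}.
\end{equation}

A \emph{term} is a sampled tuple together with an assignment to its variables that satisfies it. There are $m\le N'8^{gh}$ terms. If $m=0$ the formula is unsatisfiable, so assume $m\ge1$. For $a\in\{0,1\}^b$, let $D_{t,a}$ be the diagonal $0/1$ matrix that marks the terms consistent with giving block $t$ the value $a$. Put
\[
M_{1,a}=\one^TD_{1,a}/N',\qquad M_{T,a}=D_{T,a}\one,
\]
and $M_{t,a}=D_{t,a}$ for $1<t<T$.

For a word $w=a_1\cdots a_t$, let $M_w=M_{1,a_1}\cdots M_{t,a_t}$, with $M_\emptyset=1$. All entries of $M_w$ lie in $[0,1]$. An assignment is consistent with exactly one term of each tuple it satisfies, and with no other term. Hence $M_w=\mathrm{val}(w)$ when $|w|=T$.

\paragraph{The network}
For $t=1,\dots,T$, \emph{hub} $t$ is a subsystem with state $(\xi_t,(z_{t,a})_a,\psi_t)$ and input $(u_{t,a})_a$. For each $(t,a)$ there is a \emph{relay} with state $z'_{t,a}$. There is one \emph{sink} with scalar state $\xi_{T+1}$. The dimensions are determined by
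\[
\begin{aligned}
\xi_1^+&=2^{3-h}v, & \psi_t^+&=\xi_t-\textstyle\sum_aM_{t,a}u_{t,a},\\
z_{t,a}^+&=u_{t,a}, & (z'_{t,a})^+&=z_{t,a},\\
\xi_{t+1}^+&=\textstyle\sum_az'_{t,a}.
\end{aligned}
\]
The scalar $v$ is the only disturbance. The coordinates of the $\psi_t$ are bounded in magnitude by $\varepsilon'=2^{-h}/(Tm)$, and all other state and input coordinates by $1$. The degree is $2^b+1\le\Delta$. Put $\rho=\frac12\varepsilon'2^{-3T(b+1)}$.

\paragraph{The positive case}
Let $a_1\cdots a_T$ satisfy the formula. Set $f_{T+1}=1$ and $f_t=M_{t,a_t}f_{t+1}$. Then $f_1=1$ and $\|f_t\|_\infty\le1$. We form a chain of generators, that is, columns of $\left[\begin{smallmatrix}G_i\\F_i\end{smallmatrix}\right]$, in which unlisted components are zero:
\begin{itemize}
\item position $3t-3$, in hub $t$: $\xi_t=f_t$ and $u_{t,a_t}=f_{t+1}$;
\item position $3t-2$, in hub $t$: $z_{t,a_t}=f_{t+1}$;
\item position $3t-1$, in relay $(t,a_t)$: $z'_{t,a_t}=f_{t+1}$;
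\item position $3T$, in the sink: $\xi_{T+1}=1$.
\end{itemize}
The dynamics map each generator to the state of the next one, and the last to zero. Give position $p$ the half-width $\frac12 2^{-(3T-p)/\tau}$. Then $\cL$ contracts this box by the factor $2^{-1/\tau}$. Position $0$ receives only the disturbance, and its half-width is at least $2^{4-h}$, as level $2$ requires.

To obtain the inradius, add every state unit vector as a generator with zero input, and let $\Gamma$ act on these by the open-loop matrix. Assign to the coordinates of $\xi_t$ the depth $3t-3$, to those of $z_{t,a}$ and $\psi_t$ the depth $3t-2$, and to those of $z'_{t,a}$ the depth $3t-1$. Give depth $p$ the half-width $\rho2^{p(b+1)}\le\varepsilon'/2$. In open loop, each coordinate is updated to a sum of at most $2^b$ coordinates of the preceding depth. So $\cL$ halves this second box.

The chain contributes at most $1/2$ to each state or input coordinate, and nothing to $\psi_t$. All constraints therefore hold, and we have a $(\tau,\rho)$-regular zonotopic linear solution at level $2$.

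\paragraph{The negative case}
Assume \eqref{eq:no}, and suppose that a linear solution exists at level $1$. Let $\zeta_\emptyset$ be the single column of $\Omega$ at hub $1$. For a word $w$ of length $t-1$, obtain $\zeta_{wa}$ from $\zeta_w$ by applying the matrices $\Gamma$ along the walk
\[
\text{hub }t\to\text{hub }t\to\text{relay }(t,a)\to\text{hub }t+1,
\]
where hub $T+1$ means the sink.

By \eqref{eq:lift}, the state $G\zeta_w$ has only a $\xi$-component, which we call $\xi_w$. Also, $\xi_{wa}$ equals the $u_{t,a}$-component of $F\zeta_w$. Hence the $\psi$-component after the first step of the walk is
\[
\psi_w=\xi_w-\sum_aM_{t,a}\xi_{wa}.
\]

Distinct words of the same length give distinct walks with the same length and end. By iterating \eqref{eq:inv}, the corresponding lifted vectors generate a zonotope inside the set $\cP_i$ at that end. So \eqref{eq:con} gives $\sum_{|w|=T}|\xi_w|\le1$, and $\sum_{|w|=t}\|\psi_w\|_1\le m\varepsilon'$ for $0\le t<T$. Telescoping,
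\[
\begin{aligned}
8\cdot2^{-h}=\xi_\emptyset&=\sum_{|w|=T}M_w\xi_w+\sum_{|w|<T}M_w\psi_w\\
&\le6\cdot2^{-h}+Tm\varepsilon'=7\cdot2^{-h},
\end{aligned}
\]
which is a contradiction.

\paragraph{Size}
Since $\log_2\Delta\le2b$, we have $h\le6N/(\tau\log_2\Delta)+9$. The instance is built in time $\mathrm{poly}(N,\Delta)\,2^{O(h)}$. For fixed $\tau,\Delta$ and large $N$, this time and the length $L$ are at most $2^{CN/(\tau\log_2\Delta)}$, where $C$ depends only on $\epsilon_0$. An algorithm as in the first claim would thus separate the two kinds of formulas in time $O(2^{cCN})$. Taking $c=c_0/C$ contradicts Gap-ETH.

For the second claim, the PCP theorem \cite{PCP} states that separating the two kinds of formulas is NP-hard for some $\epsilon_0>0$. Take $\Delta=3$ and $\tau=3N$, so that $h=6$. Use all tuples of $gh$ clauses instead of a sample, and let $N'$ be their number. Then \eqref{eq:no} always holds in the negative case, and the reduction is deterministic and polynomial.

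\subsection{Proof of Proposition \ref{prop:nonlin}}

By symmetry and convexity, the contracting inputs can be chosen as odd functions $u_i=\phi_i(x_i)$. The set $\cX_i$ contains a translate of $\gamma\cZ(W_i)$, so by symmetry and convexity it contains $\gamma\cZ(W_i)$. For vectors $s_i,s_i'$ of independent uniform signs, we thus have
\[
\xi_i=\tfrac\sigma4(\gamma W_is_i+\rho s_i')\in\tfrac\sigma2\cX_i .
\]
The covariance of $\xi_i$ is $\Xi_i=(\sigma/4)^2(\gamma^2W_iW_i^T+\rho^2I)$. Let $\lambda'=(1-\sigma/2)/\sqrt\Delta$, so that $\lambda/\lambda'\le1-\sigma/2$.

We define a sequence of laws on each $\cX_i$, starting from the point mass at $0$. Draw the $x_j$ from the current laws, independently of each other and of the signs. The next law for subsystem $i$ is that of
\[
\frac1{\lambda'}\Big(A_{ii}x_i+B_i\phi_i(x_i)+\sum_{j\ne i}A_{ij}x_j\Big)+\xi_i .
\]
All these laws are symmetric and finitely supported in $\cX_i$.

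The second moment matrices of $(x_i,\phi_i(x_i))$ can be taken to be bounded. Indeed, $B_i\phi_i$ is bounded, and the linear image $B_i\cU_i$ of the polyhedron $\cU_i$ has a continuous piecewise affine section in $\cU_i$. Its odd part is again a section, and composing it with $B_i\phi_i$ gives a bounded choice of $\phi_i$.

Let $\Sigma_i=\left[\begin{smallmatrix}Q_i&Y_i^T\\Y_i&R_i\end{smallmatrix}\right]$, $i=1,\dots,d$, be a joint limit point of the time averages of these matrices. Then $c_r^T\Sigma_ic_r\le1$ for $r\in\cR_i$. The cross terms vanish by independence and symmetry, so
\[
\lambda'^2(Q_i-\Xi_i)=[A_{ii},B_i]\Sigma_i[A_{ii},B_i]^T+\sum_{j\ne i}A_{ij}Q_jA_{ij}^T .
\]
In particular $Q_i\succeq\Xi_i\succ0$. With $K_i=Y_iQ_i^{-1}$, a Schur complement gives $\left[\begin{smallmatrix}I\\K_i\end{smallmatrix}\right]Q_i\left[\begin{smallmatrix}I\\K_i\end{smallmatrix}\right]^T\preceq\Sigma_i$.

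Take $G_i=I$ and $F_i=K_i$, and let $\cP_i$ be the ellipsoid with support function $(f^TQ_if)^{1/2}$. Then \eqref{eq:con} holds. Each block row of $\Gamma$ has at most $\Delta$ nonzero blocks, so Cauchy--Schwarz gives
\[
\sum_j(f^T\Gamma_{ij}Q_j\Gamma_{ij}^Tf)^{1/2}\le\sqrt\Delta\,\lambda'(f^TQ_if)^{1/2}.
\]
That is, $\cL(\cP)\subset(1-\sigma/2)\cP$. Finally, $Q_i\succeq\Xi_i$ shows that $\cP_i$ contains both $\frac{\sigma\gamma}{4\sqrt{\bar p}}\cZ(W_i)$ and $\frac{\sigma\rho}{4\sqrt{\bar n}}\cB$. These three inclusions give \eqref{eq:inv} and \eqref{eq:reg} with the stated parameters.

\end{document}
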